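\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Convex Relaxation Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few methods for non-convex optimization come with global guarantees. One that does is \emph{Convex Relaxation Regression} (CoRR), due to Azar, Dyer and K\"ording, which fits the convex envelope of a black-box function to $T$ random evaluations and minimizes the fit. Their main theorem bounds the error, with probability $1-\delta$, by $\Oh\big((\log(1/\delta)/T)^{\beta_1\beta_2/2}\big)$, where $\beta_1$ and $\beta_2$ are the exponents of two H\"older-type error bounds. We give a short proof of this theorem. The idea is that the segment joining the true envelope to the fitted one cannot contain a point at a prescribed distance from the envelope. The same argument improves the exponent by a factor $1/(1-\beta_2)$ when $\beta_2<1$, and gives exact recovery when $\beta_2\ge1$.
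\end{abstract}

\section{Introduction}

Many learning problems are non-convex, and a common way to solve them is to minimize a convex surrogate instead. The ideal surrogate is the convex envelope, which has the same minimum value as the objective but is seldom available in closed form. \citet{azar2016} proposed to learn it. Their method, CoRR, fits a convex function to random evaluations of the objective by least absolute deviations, subject to a constraint on the mean of the fit.

Their main theorem (their Thm.~1) states that CoRR converges at a polynomial rate when the envelope belongs to the class being fitted. The only proof we know is the original one, which takes six lemmas. It identifies the envelope as the unique solution of a population problem, compares the minimizers of the function with those of its envelope, and compares the optimal values of two constrained problems. It then projects the estimate onto a hyperplane by Lagrange multipliers and carries the errors through this projection. Four more lemmas treat an envelope that lies only near the class.

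Here we take a more direct route. For the right value of the mean, the envelope is feasible for the regression. By convexity, every point between the envelope and the estimate is then feasible, and fits the data at least as well as the envelope does. One chain of inequalities shows that no such point lies at distance exactly $r$ from the envelope. So the estimate is within distance $r$.

Our contributions are the following. We prove the main theorem with explicit constants (Thm.~\ref{thm:exact}), using none of the original lemmas. A better choice of $r$ gives a faster rate (Cor.~\ref{cor:fast}), and the approximate setting needs no further lemma (Thm.~\ref{thm:approx}). The proof also closes two gaps in Lem.~6 of \citet{azar2016}. There, one error bound is applied to a projected parameter that need not be admissible, and the other is applied to the envelope although it is assumed only for the function.

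\section{Problem Setup}

We first fix notation and then review the earlier techniques on which the proof draws.

\subsection{Preliminaries}\label{sec:prelim}

The setting is that of \citet{azar2016}. We write $\|\cdot\|$ for the Euclidean norm and $d_2$ for the Euclidean distance. The domain $\X\subset\R^n$ is bounded and convex, and carries a metric $d$ that is convex in each argument. Expectations $\E$ of functions on $\X$ refer to a distribution $\rho$ of full support.

The candidate class $\Hyp$ consists of the functions $h_\theta(x)=\langle\theta,\phi(x)\rangle$, $\theta\in\Theta$, where $\phi:\X\to\R^p$ is bounded. The set $\Theta$ is convex, and $\|\theta\|\le B$ on $\Theta$. The original paper uses these last two conventions without listing them: it treats the feasible sets as convex, and $B$ appears in its bound.

\subsection{Black-box Global Optimization Setting}

The objective $f:\X\to[-R,R]$ is accessible only through its values. It attains its minimum $f^*$ on the set $\X^*_f$, and the goal is to find $\wh x$ with $f(\wh x)-f^*$ small. We assume that $f$ is not constant, since otherwise there is nothing to prove. The convex envelope $f_c$ is the largest convex function below $f$, so that $f^*\le f_c\le f$.

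\subsection{Methods for Analyzing Sampled Convex Programs}

{\bf The original analysis.}~~We keep three ideas of \citet{azar2016}: the inequality in Eqn.~\ref{eq:Lstar}, the choice of the empirical mean of $f_c$ as the constraint level, and the comparison of minimizers that ends the proof of Lem.~\ref{lem:growth}. They quote a uniform convergence bound for linear models from \citet{shalev2009}. Our Lem.~\ref{lem:dev} is a standard bound of the same kind.

{\bf Localization by convexity.}~~It is classical that the minimizer of a convex random function can be located by examining only the boundary of a small ball \citep{hjort1993}. The closest work to ours in technique is that of \citet{oliveira2017}, who localize convex programs with sampled inequality constraints and obtain bounds in terms of metric entropy.

{\bf Error bounds.}~~Restoring feasibility by moving toward a strictly feasible point is an idea of \citet{robinson1975}. We use it in place of the projection. For a fixed feasible set, H\"older-type error bounds are known to give fast rates \citep{liu2018}, and sharp minima to give exact solutions \citep{shapiro2000}. Cor.~\ref{cor:fast} is the counterpart of these results for CoRR.

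\section{Algorithm}

In this section, we recall CoRR and the observation that motivates it.

\subsection{Overview}

Define the loss and the error in the mean by
\[
L(\theta)=\E|h_\theta-f|,\qquad m(\theta)=\E[h_\theta-f_c],
\]
and let $\Theta^e=\{\theta\in\Theta:m(\theta)=0\}$ and $\Theta_c=\{\theta\in\Theta:h_\theta=f_c\}$. For $\theta\in\Theta^e$,
\begin{equation}\label{eq:Lstar}
L(\theta)\ge\E[f-h_\theta]=\E[f-f_c]=:L^*,
\end{equation}
with equality on $\Theta_c$ because $f_c\le f$. Thus the envelope is a best fit among the functions that share its mean, and $L^*=\min_{\Theta^e}L$ when $f_c\in\Hyp$. Since this mean is unknown, CoRR searches for it.

\subsection{Optimization Protocol}\label{sec:protocol}

\begin{enumerate}
\item Draw two independent sets of $T$ i.i.d.\ points from $\rho$. Let $\wh\E_1$ and $\wh\E_2$ be the averages over these sets, and put $\wh L(\theta)=\wh\E_1|h_\theta-f|$.
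\item For $\mu\in[-R,R]$, let $\wh x_\mu$ minimize $h_{\wh\theta_\mu}$ over $\X$, where
\begin{equation}\label{eq:fit}
\wh\theta_\mu\in\arg\min\big\{\wh L(\theta):\ \theta\in\Theta,\ \wh\E_2[h_\theta]=\mu\big\}.
\end{equation}
\item Return the point $\wh x$, among the $\wh x_\mu$, at which $f$ is smallest.
\end{enumerate}
Ties are broken arbitrarily. Like Eqn.~3 and Alg.~1 of \citet{azar2016}, this protocol presupposes that the fit exists for every $\mu\in[-R,R]$, almost surely and for every $T$. The constraint can always be met if, for example, $\Hyp$ contains the constants $\pm R$. In Sec.~\ref{sec:skip} we consider the variant that skips infeasible values of $\mu$.

\section{Theoretical Results}

We now state the assumptions and the guarantees. Complete proofs are in the appendix.

\subsection{Assumptions}

The first four assumptions are those of \citet{azar2016}, with the same numbering.

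\begin{asm}[Convexity]\label{a:convex}
Every $h_\theta$ is a convex function, and $\X^*_f$ is a convex set.
\end{asm}

\begin{asm}[Lipschitz continuity]\label{a:lip}
For all $x,y\in\X$ and $\theta,\theta'\in\Theta$, we have $|f(x)-f(y)|\le d(x,y)$ and $|h_\theta(x)-h_{\theta'}(x)|\le U\|\theta-\theta'\|$.
\end{asm}

The original also requires $h_\theta$ to be Lipschitz in $x$, which we do not need.

\begin{asm}[Capacity of $\Hyp$]\label{a:cap}
The envelope $f_c$ belongs to $\Hyp$.
\end{asm}

\begin{asm}[H\"older-type error bounds]\label{a:holder}
There are $\gamma_1,\gamma_2,\beta_1,\beta_2>0$ such that
(a) $f(x)-f^*\ge\gamma_1d(x,\X^*_f)^{1/\beta_1}$ for all $x\in\X$, and
(b) $L(\theta)-L^*\ge\gamma_2d_2(\theta,\Theta_c)^{1/\beta_2}$ for all $\theta\in\Theta^e$.
\end{asm}

The last assumption is used only in the approximate setting.

\begin{asm}[Approximate capacity]\label{a:approx}
(a) $\inf_{\theta\in\Theta}\E|h_\theta-f_c|\le\upsilon$. (b) $\Hyp$ is contained in a class $\wt\Hyp$, of the form described in Sec.~\ref{sec:prelim}, that is $U$-Lipschitz in its parameter and satisfies Assumptions~\ref{a:cap} and~\ref{a:holder}b.
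\end{asm}

This combines Assumptions~5 and~6 of the original. The proof of its Thm.~2 also uses Assumption~\ref{a:holder}a and the Lipschitz property of $\wt\Hyp$, so we list both.

\subsection{Performance Guarantees}

Fix $\delta\in(0,1)$ and define
\[
\tau=\sqrt{\frac{\log(1/\delta)}T},\qquad
s=\frac{2+\sqrt{2\log(3/\delta)}}{\sqrt T},\qquad
\kappa=R-|\E[f_c]|,\qquad K=1+\frac{4UB}\kappa .
\]
Lem.~\ref{lem:mean} shows that $\kappa>0$. The smoothness coefficient of \citet{azar2016} is
\[
\xi_s=\gamma_1^{-\beta_2}\gamma_2^{-\beta_1\beta_2}U^{(1+\beta_2)\beta_1}(RB)^{\beta_1\beta_2}.
\]
For $\delta\le1/2$ we have $s\le5\tau$, and all unspecified constants below depend only on $R,U,B,\kappa$ and the $\gamma_i,\beta_i$. For $\delta>1/2$ they also depend on the ratio $s/\tau$, which does not involve $T$.

\subsubsection{Exact Setting}

Eqn.~\ref{eq:main} below is the main theorem of \citet{azar2016}.

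\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{a:convex}--\ref{a:holder} hold. If $r>0$ satisfies
\begin{equation}\label{eq:radius}
Ks\le\tfrac12\qquad\text{and}\qquad KUrs<\gamma_2(r/2)^{1/\beta_2},
\end{equation}
then $f(\wh x)-f^*\le(2Ur/\gamma_1)^{\beta_1}$ with probability at least $1-\delta$. Consequently, for every $T$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
f(\wh x)-f^*=\Oh\left[\xi_s\left(\frac{\log(1/\delta)}T\right)^{\beta_1\beta_2/2}\right].
\end{equation}
The implied constant may be taken to be $1$ once $T/\log(1/\delta)$ is large enough.
\end{theorem}

{\em Sketch of proof.} Take $\mu=\wh\E_2[f_c]$. If the fit is at distance at least $r$ from $\Theta_c$, then some point at distance exactly $r$ is feasible and fits the data at least as well as $f_c$. Its excess loss and its error in the mean are at most $Urs$. A step of length at most $r/2$ corrects the mean, and the resulting point violates Assumption~\ref{a:holder}b. \hfill$\square$

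\medskip
Choosing $r$ as small as possible improves the rate.

\begin{corollary}\label{cor:fast}
Let Assumptions~\ref{a:convex}--\ref{a:holder} hold and let $Ks\le1/2$. If $\beta_2<1$, then with probability at least $1-\delta$,
\[
f(\wh x)-f^*\le\Big(\frac{4U}{\gamma_1}\Big)^{\beta_1}\Big(\frac{2KUs}{\gamma_2}\Big)^{\beta_1\beta_2/(1-\beta_2)}.
\]
If $\beta_2\ge1$ and $2KUs<\gamma_2$, then $f(\wh x)=f^*$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Eqn.~\ref{eq:radius} holds for all $r>2(2KUs/\gamma_2)^{\beta_2/(1-\beta_2)}$ in the first case, and for all $r\in(0,2]$ in the second. Let $r$ decrease to the lower endpoint. The events in Thm.~\ref{thm:exact} are nested, so the probability bound passes to the limit.
\end{proof}

\subsubsection{Approximate Setting}

The same lemmas give Thm.~2 of \citet{azar2016}.

\begin{theorem}\label{thm:approx}
Let Assumptions~\ref{a:convex}, \ref{a:lip}, \ref{a:holder}a and \ref{a:approx} hold, and let $\zeta>0$. With probability at least $1-\delta$,
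\[
f(\wh x)-f^*=\Oh\big[\xi_s(\tau+\zeta+\upsilon)^{\beta_1\beta_2}\big].
\]
\end{theorem}

{\em Sketch of proof.} Compare the fit with a near-best approximation of $f_c$ in $\Hyp$, correct its mean, and apply the error bound of $\wt\Hyp$. \hfill$\square$

\subsubsection{Infeasible Values of $\mu$}\label{sec:skip}

One could modify CoRR so that it skips the values of $\mu$ for which Eqn.~\ref{eq:fit} is infeasible. The proof of Thm.~\ref{thm:exact} uses feasibility on all of $[-R,R]$ only to obtain a constant $H$ such that
\begin{equation}\label{eq:H}
\text{every $\theta\in\Theta$ lies within distance $H|m(\theta)|$ of some $\theta'\in\Theta^e$.}
\end{equation}
So the theorem holds for the modified algorithm, with $K=1+UH$, whenever Eqn.~\ref{eq:H} does. By the proof of Lem.~\ref{lem:mean}, it suffices that $m$ takes both signs on $\Theta$. It also suffices that the orthogonal projection onto the hyperplane $\{m=0\}$ maps $\Theta$ into itself, as the original proof tacitly assumes; then $H=1/\|\E[\phi]\|$. Without some condition of this kind, Eqn.~\ref{eq:main} is false for the modified algorithm.

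\begin{prop}\label{prop:skip}
There is an instance satisfying Assumptions~\ref{a:convex}--\ref{a:holder} with $\beta_1\beta_2/2=3$ on which, for all large $T$, the modified algorithm has error at least $1/(4T^2)$ with probability greater than $0.06$.
\end{prop}

\subsubsection{Dependence on Dimension}

Neither $n$ nor $p$ appears explicitly in our bounds or sample-size thresholds. The only quantity that enters them besides those in $\xi_s$ is the margin $\kappa\ge R-\|f\|_\infty$. It takes the place of $\|\E[\phi]\|$, which the original proof absorbs into its $\Oh$-notation.

\section{Discussion and Future Work}

The convergence of CoRR rests on three uses of convexity. The envelope inherits the growth of $f$, an error in the mean can be corrected inside $\Theta$, and a distant fit would produce an equally admissible competitor close to the envelope. Our argument takes the exponent $\beta_2$ as given. It would be useful to compute it for common bases and sampling distributions, and to decide whether the rate in Cor.~\ref{cor:fast} can be improved further.

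\begin{thebibliography}{9}

\bibitem[Azar et~al.(2016)]{azar2016}
Azar, M.~G., Dyer, E.~L., and K\"ording, K.~P. (2016).
Convex relaxation regression: Black-box optimization of smooth functions by learning their convex envelopes.
In {\em UAI}. arXiv:1602.02191.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
Technical report, University of Oslo and Yale University.

\bibitem[Liu et~al.(2018)]{liu2018}
Liu, M., Zhang, X., Zhang, L., Jin, R., and Yang, T. (2018).
Fast rates of ERM and stochastic approximation: Adaptive to error bound conditions.
arXiv:1805.04577.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989).
On the method of bounded differences.
In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Oliveira and Thompson(2017)]{oliveira2017}
Oliveira, R.~I. and Thompson, P. (2017).
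Sample average approximation with heavier tails II: Localization in stochastic convex optimization and persistence results for the Lasso.
arXiv:1711.04734.

\bibitem[Robinson(1975)]{robinson1975}
Robinson, S.~M. (1975).
An application of error bounds for convex programming in a linear space.
{\em SIAM J. Control}, 13(2):271--273.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
Shalev-Shwartz, S. and Ben-David, S. (2014).
{\em Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press.

\bibitem[Shalev-Shwartz et~al.(2009)]{shalev2009}
Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009).
Stochastic convex optimization. In {\em COLT}.

\bibitem[Shapiro and Homem-de-Mello(2000)]{shapiro2000}
Shapiro, A. and Homem-de-Mello, T. (2000).
On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs.
{\em SIAM J. Optim.}, 11(1):70--86.

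\end{thebibliography}

\appendix
\section{Proofs}

We begin with three lemmas, which need only Assumptions~\ref{a:convex}, \ref{a:lip} and \ref{a:holder}a. The first uses that $d$ is jointly convex and that, along a segment, it is proportional to Euclidean length. Both facts are evident when $d$ comes from a norm, and Sec.~\ref{sec:metric} proves them in general.

\begin{lemma}\label{lem:growth}
We have $f_c-f^*\ge\gamma_1(f-f^*)^{1/\beta_1}$. Consequently, if $\|h-f_c\|_\infty\le\eta$ and $x$ minimizes $h$, then $f(x)-f^*\le(2\eta/\gamma_1)^{\beta_1}$.
\end{lemma}

\begin{proof}
The function $D=d(\cdot,\X^*_f)$ is convex because $\X^*_f$ is convex, and $\gamma_1D^{1/\beta_1}\le f-f^*\le D$. On a segment from a minimizer to a non-minimizer, $D$ takes arbitrarily small positive values, which forces $\beta_1\le1$. Hence $f^*+\gamma_1D^{1/\beta_1}$ is a convex function below $f$, and so it lies below $f_c$. Since $D\ge f-f^*$, the first claim follows. The second follows from the first because, for $x^*\in\X^*_f$,
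\[
f_c(x)\le h(x)+\eta\le h(x^*)+\eta\le f^*+2\eta.\qedhere
\]
\end{proof}

The next lemma corrects the mean without leaving $\Theta$.

\begin{lemma}\label{lem:mean}
We have $\kappa>0$, and Eqn.~\ref{eq:H} holds with $H=4B/\kappa$.
\end{lemma}

\begin{proof}
The function $f$ is continuous and not constant, and $\rho$ has full support. So $\E[f_c]\le\E[f]<R$, and $\E[f_c]>f^*\ge-R$ by Lem.~\ref{lem:growth}. Thus $\kappa>0$.

Eqn.~\ref{eq:fit} is feasible at $\mu=\pm R$ for every $T$, and $\sup_\theta|(\wh\E_2-\E)h_\theta|\le B\|(\wh\E_2-\E)\phi\|\to0$ by the law of large numbers. Hence $\sup_\theta\E[h_\theta]\ge R$ and $\inf_\theta\E[h_\theta]\le-R$, and there are $\theta_\pm\in\Theta$ with $m(\theta_+)\ge\kappa/2$ and $m(\theta_-)\le-\kappa/2$. Move from $\theta$ toward $\theta_-$ if $m(\theta)\ge0$, and toward $\theta_+$ otherwise. The affine function $m$ vanishes after at most a fraction $2|m(\theta)|/\kappa$ of this segment, whose length is at most $2B$.
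\end{proof}

Let $\psi(x)$ be the orthogonal projection of $\phi(x)$ onto the span of $\Theta-\Theta$, so that $h_\theta-h_{\theta'}=\langle\theta-\theta',\psi\rangle$. As $\Theta$ is convex, every vector in this span is a multiple of some $\theta-\theta'$. Assumption~\ref{a:lip} therefore gives $\|\psi(x)\|\le U$.

\begin{lemma}\label{lem:dev}
Let $\ell(x,u)$ be $1$-Lipschitz in $u$, with $\ell(x,0)=0$. For fixed $r>0$ and $j\in\{1,2\}$, with probability at least $1-\delta/3$,
\[
Z:=\sup_{\|w\|\le r}(\E-\wh\E_j)\,\ell\big(x,\langle w,\psi(x)\rangle\big)\le Urs.
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_T$ be the sample and $\sigma_1,\dots,\sigma_T$ independent uniform signs. Then
\[
\E Z\le\frac2T\,\E\sup_{w}\sum_i\sigma_i\,\ell\big(x_i,\langle w,\psi(x_i)\rangle\big)
\le\frac2T\,\E\sup_{w}\sum_i\sigma_i\langle w,\psi(x_i)\rangle
=\frac{2r}T\,\E\Big\|\sum_i\sigma_i\psi(x_i)\Big\|\le\frac{2Ur}{\sqrt T}.
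\]
The first inequality is symmetrization. The second is the contraction lemma: applying $1$-Lipschitz maps to the coordinates does not increase a Rademacher average \citep[Lems.~26.2 and~26.9]{shalev2014}. The last holds because the squared norm has mean at most $TU^2$. Changing one sample point changes $Z$ by at most $c=2Ur/T$, so $\mathbb P(Z>\E Z+t)\le\exp(-2t^2/(Tc^2))$ by the inequality of \citet{mcdiarmid1989}. Take $t=Ur\sqrt{2\log(3/\delta)/T}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:exact}}\label{sec:proof}

Fix $\theta_c\in\Theta_c$. If $d_2(\theta,\Theta_c)\le r$, then $h_\theta-f_c=\langle w,\psi\rangle$ with $\|w\|\le r$: take $w$ to be $\theta$ minus a nearest point of the closure of $\Theta_c$. Apply Lem.~\ref{lem:dev} to the first sample with $\ell(x,u)=|f_c(x)+u-f(x)|-|f_c(x)-f(x)|$, and to the second with $\ell(x,u)=u$. The second bound is two-sided, since $w$ may be replaced by $-w$. With probability at least $1-\delta$, all $\theta\in\Theta$ with $d_2(\theta,\Theta_c)\le r$ then satisfy
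\begin{equation}\label{eq:event}
L(\theta)-L^*\le\wh L(\theta)-\wh L(\theta_c)+Urs,
\qquad
|m(\theta)|\le\big|\wh\E_2[h_\theta-f_c]\big|+Urs.
\end{equation}

Work on this event and let $\mu=\wh\E_2[f_c]\in[-R,R]$. Since $\theta_c$ is feasible in Eqn.~\ref{eq:fit}, the convex set
\[
S=\big\{\theta\in\Theta:\ \wh\E_2[h_\theta]=\mu,\ \wh L(\theta)\le\wh L(\theta_c)\big\}
\]
contains both $\theta_c$ and $\wh\theta_\mu$. Suppose that $d_2(\wh\theta_\mu,\Theta_c)\ge r$. Then the segment between them contains a point $\theta\in S$ with $d_2(\theta,\Theta_c)=r$. By Eqn.~\ref{eq:event}, $L(\theta)-L^*\le Urs$ and $|m(\theta)|\le Urs$. Lem.~\ref{lem:mean} gives $\theta'\in\Theta^e$ with $\|\theta'-\theta\|\le HUrs=(K-1)rs\le r/2$. Thus $d_2(\theta',\Theta_c)\ge r/2$, and Assumption~\ref{a:holder}b yields
\[
\gamma_2(r/2)^{1/\beta_2}\le L(\theta')-L^*\le Urs+U\|\theta'-\theta\|\le KUrs,
\]
contrary to Eqn.~\ref{eq:radius}. Hence $d_2(\wh\theta_\mu,\Theta_c)<r$ and $\|h_{\wh\theta_\mu}-f_c\|_\infty\le Ur$. By the choice of $\wh x$ and Lem.~\ref{lem:growth},
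\[
f(\wh x)-f^*\le f(\wh x_\mu)-f^*\le(2Ur/\gamma_1)^{\beta_1}.
\]

For Eqn.~\ref{eq:main}, define $a$ by $(2Ua/\gamma_1)^{\beta_1}=\xi_s$ and take $r=a\tau^{\beta_2}$, so that the last bound equals $\xi_s\tau^{\beta_1\beta_2}$. The second condition in Eqn.~\ref{eq:radius} becomes $KUa(s/\tau)\tau^{\beta_2}<\gamma_2(a/2)^{1/\beta_2}$. As $s/\tau$ is bounded, both conditions hold when $\tau$ is at most some constant $\tau_0>0$. When $\tau>\tau_0$, we have $f(\wh x)-f^*\le2R\le2R(\tau/\tau_0)^{\beta_1\beta_2}$. \hfill$\square$

\subsection{Proof of Thm.~\ref{thm:approx}}

Put $\eps=\upsilon+\zeta+(R+2UB)s$. Since the error never exceeds $2R$, we may assume that $\eps\le\kappa$, $Ks\le1/2$ and $2KUs<\gamma_2$.

First let $\beta_2\le1$. Choose $h^\circ\in\Hyp$ with $\E|h^\circ-f_c|\le\upsilon+\zeta$, and let $\mu=\wh\E_2[h^\circ]$. Both $h^\circ$ and $f_c$ lie in $\wt\Hyp$, so $|h^\circ|\le R+2UB$. By Hoeffding's inequality, $|\mu-\E[f_c]|\le\eps$, and hence $\mu\in[-R,R]$, except with probability $2e^{-Ts^2/2}\le\delta/3$. Apply Lem.~\ref{lem:dev} twice as in Sec.~\ref{sec:proof}, with $h^\circ$ in place of $f_c$ and $r=2B$. Since $h^\circ$ is feasible in Eqn.~\ref{eq:fit}, with probability at least $1-\delta$,
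\[
L(\wh\theta_\mu)\le\E|h^\circ-f|+2UBs\le L^*+\eps,\qquad
|m(\wh\theta_\mu)|\le\E|h^\circ-f_c|+2UBs\le\eps.
\]
Lem.~\ref{lem:mean} gives $\theta'\in\Theta^e$ with $\|h_{\theta'}-h_{\wh\theta_\mu}\|_\infty\le(K-1)\eps$, so $L(\theta')-L^*\le K\eps$. The error bound of $\wt\Hyp$ applies to $h_{\theta'}$ and gives
\[
\|h_{\wh\theta_\mu}-f_c\|_\infty\le(K-1)\eps+U(K\eps/\gamma_2)^{\beta_2}=\Oh(\eps^{\beta_2}).
\]
Lem.~\ref{lem:growth} now gives the claim.

Now let $\beta_2>1$, and let $\wt\Theta^e$ and $\wt\Theta_c$ be the analogues of $\Theta^e$ and $\Theta_c$ for $\wt\Hyp$. On the convex set $\wt\Theta^e$, the function $\Delta=d_2(\cdot,\wt\Theta_c)$ satisfies $\gamma_2\Delta^{1/\beta_2}\le L-L^*\le U\Delta$. It cannot take small positive values, so it vanishes there. Thus $\Theta^e=\Theta_c$, and this set is non-empty by Lem.~\ref{lem:mean}. So $\Hyp$ itself satisfies Assumptions~\ref{a:cap} and~\ref{a:holder}b, and Cor.~\ref{cor:fast} gives $f(\wh x)=f^*$ with probability at least $1-\delta$. \hfill$\square$

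\subsection{Proof of Prop.~\ref{prop:skip}}

Let $\rho$ be uniform on $\X=[-3,3]$ and let $d(x,y)=3|x-y|$. Put $f=q+g$, where
\[
q(x)=\begin{cases}3-2x,&x\le1,\\(x-2)^2,&x\ge1,\end{cases}
\qquad g(x)=\max\{0,\min(x+3,1-x)\}.
\]
The convex function $q$ agrees with $f$ on $\{-3\}\cup[1,3]$ and is affine in between, so $f_c=q$. Also $f(x)\ge(x-2)^2/25$ and $f(2)=0$, which gives $\beta_1=1/2$. Let $\Hyp$ consist of the functions $h_{a,b}(x)=q(x)-ax+b$ with $a^2\le b\le a$. Here $m=b$, so $\Theta^e=\Theta_c$ and Assumption~\ref{a:holder}b holds with $\beta_2=12$. The minimizer of $h_{a,b}$ is $2+a/2$, where $f$ equals $a^2/4$.

Let $\bar x_1$ and $\bar x_2$ be the sample means. Consider the event that the first sample lies in $[-3+4/T,3-4/T]$, that $\bar x_1<0$, and that $2/T<\bar x_2<1$. By symmetry, independence and the central limit theorem, its probability tends to $e^{-4/3}/4>0.06$.

We have $h_{a,b}(x)-f(x)\le a(1-x)-g(x)\le0$ on $[-3+4a,3]$. On our event, therefore, $\wh L=\wh\E_1[g]+a\bar x_1-b$ whenever $a\le1/T$. If $a<1/T$, replace $(a,b)$ by $(a+t,b+t\bar x_2)$ with $t>0$ small. The new pair is admissible because $2a<\bar x_2<1$. It has the same value of $\wh\E_2[h_{a,b}]$, and its empirical loss is smaller by $t(\bar x_2-\bar x_1)$. So at every feasible $\mu$ the fit has $a\ge1/T$, and the error is at least $1/(4T^2)$. \hfill$\square$

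\subsection{General Metrics}\label{sec:metric}

We verify the two facts about $d$ used in Lem.~\ref{lem:growth}. For $z=x+t(y-x)$ with $t\in[0,1]$, convexity gives $d(x,z)\le t\,d(x,y)$ and $d(z,y)\le(1-t)\,d(x,y)$. The triangle inequality forces equality in both, so $d$ is proportional to length along every segment.

Next, opposite sides of a parallelogram have equal length. Let $x_t=x+tw$ and $y_t=y+tw$ lie in $\X$ for $t\in[0,1]$. The function $G(t)=d(x_t,y_t)$ is Lipschitz by the previous paragraph. For fixed $t\in(0,1)$, the function $N(u)=d(x_t,y_{t+u})$ is convex, so it has one-sided derivatives at $0$. The segments $[x_t,y_{t+2u}]$ and $[x_{t+u},y_{t+u}]$ share their midpoint, so $N(u)\le\frac12N(2u)+\frac12G(t+u)$. Therefore
\[
G(t+u)\ge2N(u)-N(2u)=G(t)+o(|u|).
\]
Thus $G'=0$ wherever it exists, and $G$ is constant.

These two properties give $d\big(tx+(1-t)z,\,ty+(1-t)z\big)=d\big(x,\,x+t(y-x)\big)=t\,d(x,y)$ for all $x,y,z\in\X$. Using this twice, with the intermediate point $ty+(1-t)x'$, we obtain
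\[
d\big(tx+(1-t)x',\,ty+(1-t)y'\big)\le t\,d(x,y)+(1-t)\,d(x',y'),
\]
which is joint convexity. \hfill$\square$

\end{document}
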